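# A SHORT PROOF OF THE AHUJA–ORLIN–TARJAN TIME BOUND FOR THE MAXIMUM FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja, Orlin, and Tarjan showed that a maximum flow in a network with $n$ vertices, $m\ge n$ arcs, and integer capacities bounded by $U\ge4$ can be found in $O(nm\log((n/m)(\log U)^{1/2}+2))$ time on a unit-cost random access machine. A simpler proof of this theorem is given. The algorithm is a single loop, which applies the excess scaling rule of Ahuja and Orlin whenever it can and otherwise sweeps a line down the vertex labels. Three elementary potential functions bound the work. The stack, the two-part phases, the charging of vertex activations, and the case analysis of the parameters in the original proof are all eliminated. Dynamic trees and balanced search trees are used as given data structures, and every time bound about flows is proved from scratch.

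**Key words.** maximum flow, excess scaling, dynamic trees, amortized analysis

**AMS(MOS) subject classifications.** 68Q25, 90C35

## 1. Introduction.

This paper concerns the time needed to compute a maximum flow. A *network* is a directed graph $G=(V,E)$ with $n$ vertices, $m$ arcs, a *source* $s$, a *sink* $t\ne s$, and an integer *capacity* $u(v,w)$ between $0$ and $U$ on each arc. As in [2], the reverse of every arc is also an arc, $m\ge n$, $U\ge4$, and logarithms are binary. There are no loops, and parallel arcs are postponed to § 5. Our model is the unit-cost random access machine, in which arithmetic on integers of $O(\log(mU))$ bits takes constant time.

Given a function $f$ on the arcs, the *excess* of a vertex $w$ is $e(w)=\sum_{(v,w)\in E}f(v,w)$. We call $f$ a *flow* if

$$-f(w,v)=f(v,w)\le u(v,w)\quad\text{for every arc }(v,w),\tag{1}$$

$$e(w)=0\quad\text{for every vertex }w\ne s,t.\tag{2}$$

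The problem is to find a flow that maximizes $e(t)$.

Goldberg and Tarjan [5] solved the problem by combining their preflow algorithm with dynamic trees of bounded size. Ahuja and Orlin [1] used excess scaling instead and obtained a running time of $O(nm+n^2\log U)$. Ahuja, Orlin, and Tarjan [2] joined both techniques to the wave method [12] and proved the bound

$$O\bigl(nm\log((n/m)(\log U)^{1/2}+2)\bigr).\tag{3}$$

Excess scaling was developed further by Cheriyan, Hagerup, and Mehlhorn [3] and by Orlin and Gong [9]. Faster algorithms are now known. Those of King, Rao, and Tarjan [7] and Orlin [8] together give $O(nm)$ time, and a recent preprint [13] gives near-linear expected time for polynomially bounded capacities. These results take much more work than (3), and we use none of them.

Our purpose is to simplify the proof of (3). In [2], each scaling phase consists of a series of waves followed by a separate cleanup. Both parts call a stack procedure, which sends flow out of vertices in a depth-first order and gives up on a vertex once it is relabeled. The analysis imports the Goldberg–Tarjan analysis of tree pushes and then traces each activation of a vertex to a link, a cut, a saturation, a big push, or a large tree. It ends by treating three ranges of the parameters separately.

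We make three changes. First, we measure the excess lying above a descending line. Only relabelings can increase this quantity, whatever the order of the pushes. The scaling rule can therefore interrupt a wave freely, and it does the work of both the stack and the cleanup. Second, we give each dynamic tree a weight of $0$, $1$, or $2$. The sum of the weights replaces the charging of activations. Third, one choice of the parameters serves for all $n$, $m$, and $U$.

The underlying techniques are inherited. Rule 1 and the potential $\Phi$ below come from [1]. From [2] we take the idea of using downward passes to make the total excess small before the scale is reduced, and the division of the labels into blocks. Orlin and Gong [9] removed the stack from a slower algorithm of [2] by giving the lowest vertex of large excess priority over the highest vertex of medium excess; our first two rules are ordered in the same way. The distinction between large and small trees is from [5].

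In § 2 we prove the standard facts about preflows. In § 3 we present the algorithm and count its sweeps and its full pushes. In § 4 we add dynamic trees, count the remaining pushes, and obtain (3). Section 5 contains some remarks.

## 2. The preflow algorithm.

The material in this section is due to Goldberg and Tarjan [5]; we include the proofs for completeness. A *preflow* [6] is a function $f$ that satisfies (1) and has $e(w)\ge0$ for all $w\ne s$. A vertex $v\ne s,t$ is *active* if $e(v)>0$. An arc $(v,w)$ has *residual capacity* $u_f(v,w)=u(v,w)-f(v,w)$. It is *residual* if this is positive and *saturated* otherwise. For a path $P$, we write $u_f(P)$ for the least residual capacity of its arcs.

Each vertex has an integer *label* $d(v)$. The labels are *valid* if $d(v)\le d(w)+1$ for every residual arc $(v,w)$. A residual arc with $d(v)=d(w)+1$ is *eligible*.

Initially the arcs leaving $s$ are saturated, all arcs not incident to $s$ carry no flow, $d(s)=n$, and all other labels are zero. These labels are valid. Two operations may then be applied to an active vertex $v$. A *push* sends a positive amount of flow, at most $\min\{e(v),u_f(P)\}$, along a nonempty path $P$ of eligible arcs that starts at $v$. A *relabeling*, allowed only if no eligible arc leaves $v$, adds one to $d(v)$.

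LEMMA 2.1. *The labels remain valid and less than $2n$, so there are at most $2n^2$ relabelings. Each arc is saturated by at most $n$ pushes. If no vertex is active, $f$ is a maximum flow.*

*Proof.* An arc made residual by a push leads to a vertex of higher label. Just before $v$ is relabeled, every residual arc $(v,w)$ has $d(v)\le d(w)$. Thus both operations preserve validity.

Let $v$ be active, and consider the set of vertices reachable from $v$ by residual arcs. All arcs leaving this set are saturated, so the excesses in it sum to at most zero. Hence it contains $s$, and validity gives $d(v)\le d(s)+n-1<2n$. This bounds all labels, since a vertex is still active just after it is relabeled.

Between two saturations of $(v,w)$, flow must be pushed along $(w,v)$, so $d(v)$ grows by at least two. This gives the second claim. Finally, since $d(s)=n$ and $d(t)=0$, validity rules out a residual path from $s$ to $t$. A flow with no such path is maximum [4]. □

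An ineligible arc $(v,w)$ stays ineligible until $v$ is relabeled. Indeed, either $d(v)\le d(w)$ already, or the arc is saturated and can become residual only when $d(v)<d(w)$. To find an eligible arc leaving $v$, we therefore advance a pointer through the arcs out of $v$, resetting it when $v$ is relabeled. The total time spent moving these pointers is $O(nm)$.

## 3. The sweep scaling algorithm.

The algorithm maintains a *scale* $\Delta$, initially $U$, and a *line* $\ell$, initially $2n$. It depends on an integer parameter $k\ge0$. An active vertex is *heavy* if its excess is at least $\Delta$. The *total excess* is the sum of the excesses of the active vertices. We write $\lambda=\lceil\log U\rceil$. The basic step is as follows.

> *Push/Relabel*$(v)$.
> Applicability: $v$ is active.
> Action: If no eligible arc leaves $v$, relabel $v$. Otherwise, choose a nonempty path $P$ of eligible arcs from $v$ to some vertex $x$, and push $\delta=\min\{e(v),\Delta,u_f(P)\}$ units along $P$.

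The push is *saturating* if $\delta=u_f(P)$. Otherwise it is *full* if $\delta=\Delta$, and *emptying* if $\delta=e(v)<\Delta$. The results of this section hold for any choice of $P$; we make the choice in § 4.

As long as some vertex is active, the *sweep scaling algorithm* executes the first of the following rules that applies.

> *Rule* 1. If there is a heavy vertex, apply *push/relabel* to a heavy vertex of smallest label.
>
> *Rule* 2. If some active vertex has label at most $\ell$, choose such a vertex $v$ of largest label. Set $\ell=d(v)$ and apply *push/relabel* to $v$.
>
> *Rule* 3. Set $\ell=2n$. If the total excess is at most $k\Delta$, *halve* the scale, that is, replace $\Delta$ by $\lceil\Delta/2\rceil$.

The applications of Rule 3 divide the computation into *sweeps*. During a sweep, $\Delta$ is fixed and $\ell$ never increases. All excesses remain integral. The counts below hold for every finite initial part of the computation, so they will also prove termination.

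LEMMA 3.1. *Every active vertex has excess less than $2\Delta$. The scale is halved at most $\lambda$ times, and never if $k=0$.*

*Proof.* Initially an active vertex has excess at most $U=\Delta$. A push adds at most $\Delta$ to the excess of $x$, and $x$ is not heavy beforehand: under Rule 1 its label is below that of every heavy vertex, and under Rule 2 no vertex is heavy. When Rule 3 applies, every active vertex has $1\le e(v)<\Delta$. Hence halving preserves the first claim, and it can occur only if $\Delta>1$ and $k>0$. After $\lambda$ halvings, $\Delta=1$. □

In particular, the number of halvings is at most $k\lambda$ for every $k\ge0$.

LEMMA 3.2. *There are at most $4n^2/(k+1)+k\lambda+1$ sweeps.*

*Proof.* Let $X$ be the sum of the excesses of the active vertices with label greater than $\ell$. At the start of a sweep, $X=0$. A push moves excess to a smaller label, so it does not increase $X$. When Rule 2 lowers the line, it passes over no active vertex, so $X$ is unchanged. A relabeling increases $X$ by less than $2\Delta$, by Lemma 3.1.

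When Rule 3 applies, $X$ is the total excess. If the scale is not halved, then $X>k\Delta$. The sweep just completed then contained more than $k/2$ relabelings, and hence at least $(k+1)/2$. By Lemma 2.1 there are at most $4n^2/(k+1)$ such sweeps. Every other sweep ends with a halving or is the last. □

LEMMA 3.3. *There are at most $4n^2+2nk\lambda$ full pushes.*

*Proof.* Let $\Phi=\sum_{v\text{ active}}e(v)d(v)/\Delta$, which is nonnegative and initially zero. No push increases $\Phi$, and a full push decreases it by at least one. A relabeling increases it by less than two. Just before a halving the total excess is at most $k\Delta$, so $\Phi\le2nk$, and the halving at most doubles $\Phi$. The increases thus sum to at most $4n^2+2nk\lambda$. □

We must also find the vertices that the rules call for.

LEMMA 3.4. *For any integer $z$ with $1\le z\le n$, the rules can be implemented with an overhead of $O(\log(z+1))$ per push/relabel step, $O((n/z)\log(z+1))$ per sweep, and $O(n)$ initially and per halving.*

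*Proof.* A step changes the label or excess of only $v$ and $x$, so the total excess can be updated in constant time.

For Rule 1, group the heavy vertices by label, and keep the nonempty groups on a linked list in increasing order. The vertex $v$, if heavy, belongs to the first group. It stays there, leaves the list, or moves up by one label. The vertex $x$, if it becomes heavy, forms a new first group. Each update therefore takes constant time. Initially and after each halving, build the list by a bucket sort.

For Rule 2, keep the active vertices in buckets by label. Divide the labels $0,\dots,2n$ into $O(n/z)$ blocks of at most $z$ consecutive values. For each block, store the labels of its nonempty buckets in a balanced search tree. Updates take $O(\log(z+1))$ time. To apply the rule, search the block containing $\ell$ for its largest entry not exceeding $\ell$. If there is none, test the lower blocks in turn and take the largest entry of the first nonempty one. Since $\ell$ does not increase during a sweep, each block is passed over at most once per sweep. □

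## 4. Use of dynamic trees.

It remains to choose the paths so that there are few emptying pushes. We use the dynamic trees of Sleator and Tarjan [10], [11], in the form stated in [5]. This structure represents a forest of rooted trees whose arcs point toward the roots and carry values. It supports the following operations:

- find the root or the size of the tree containing a given vertex;
- on the path from a given vertex to its root, find the least value and the arc nearest the root that attains it;
- add a constant to all values on such a path;
- *link* a root to a vertex of another tree by an arc of given value;
- *cut* an arc and return its value.

Starting from $n$ one-vertex trees, $h$ operations take $O(n+h\log(q+1))$ time if no tree ever has more than $q$ vertices.

Fix an integer $z$ with $1\le z\le n$. A tree is *small* if it has fewer than $z$ vertices and *large* otherwise. We maintain a forest on $V$, initially without arcs, in which every arc is eligible and every active vertex is a root. The value of a forest arc is its residual capacity. The basic step is carried out as follows.

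> *Tree-Push/Relabel*$(v)$.
> Applicability: $v$ is active.
> Action: If no eligible arc leaves $v$, cut all forest arcs entering $v$ and relabel $v$. Otherwise, let $(v,w)$ be an eligible arc, and let $P$ consist of $(v,w)$ followed by the forest path from $w$ to its root $x$. Push $\min\{e(v),\Delta,u_f(P)\}$ units along $P$. If the push is saturating, cut every saturated forest arc of $P$. If it is emptying and the trees of $v$ and $x$ are both small, link $v$ to $w$.

Labels decrease along $P$, so $v$ and $x$ are roots of different trees. The cuts remove every forest arc that ceases to be eligible. Only roots gain excess, and $v$ is linked only when it has no excess and $(v,w)$ is still eligible. Thus the stated properties of the forest are preserved. Since only small trees are joined, every tree has fewer than $2z$ vertices.

The flow on a forest arc and its reverse is recovered from the stored value when the arc is cut or the algorithm stops. It is not needed in the search for an eligible arc, because no forest arc leaves $v$ and the reverse of a forest arc fails the test on labels. The saturated forest arcs of $P$ are found by repeated minimum queries from $w$. The forest arcs entering $v$ are found by scanning the arcs at $v$, which takes $O(nm)$ time over all relabelings. Apart from arc scanning, then, a step requires $O(1)$ tree operations plus $O(1)$ per cut.

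An arc is cut only when it is saturated or its head is relabeled. By Lemma 2.1 there are $O(nm)$ cuts. There are also $O(nm)$ links, since the forest always has fewer than $n$ arcs.

LEMMA 4.1. *If there are $F$ full pushes and $S$ sweeps, then there are $O(nm+F+Sn/z)$ emptying pushes.*

*Proof.* Give a small tree weight $1$ if its root is active. Give a large tree weight $2$ if its root is active or has label less than $\ell$. Give every other tree weight $0$. Let $\Psi$ be the sum of the weights, so that $0\le\Psi\le2n$.

Consider an emptying push from $v$ to $x$ that is not followed by a link. The vertex $v$ is not heavy, so it was chosen by Rule 2, and $d(x)<d(v)=\ell$. If the tree of $v$ is large, its weight falls from $2$ to $0$, while the weight of the tree of $x$ rises by at most $1$. If the tree of $v$ is small, its weight falls from $1$ to $0$; the tree of $x$ must then be large, and its weight stays at $2$. In either case $\Psi$ decreases by at least one.

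Every other push, and every relabeling, link, or cut, involves at most two trees and increases $\Psi$ by $O(1)$. These events number $O(nm+F)$, the emptying pushes among them being counted by their links. Lowering the line does not increase $\Psi$. Rule 3 increases it by at most $2n/z$, since there are at most $n/z$ large trees. The lemma follows. □

LEMMA 4.2. *For any integers $k\ge0$ and $1\le z\le n$, the sweep scaling algorithm with tree-push/relabel steps finds a maximum flow in time*

$$O\left(\left(nm+nk\lambda+\frac{n^3}{(k+1)z}\right)\log(z+1)\right).$$

*Proof.* Let $T=nm+nk\lambda+n^3/((k+1)z)$. Lemma 3.2 gives $Sn/z=O(T)$, and Lemma 3.3 gives $F=O(T)$. By Lemmas 2.1 and 4.1, there are $O(T)$ steps. Hence the algorithm stops, and by Lemma 2.1 it stops with a maximum flow. It performs $O(T)$ tree operations, at an amortized cost of $O(\log(z+1))$ each. Arc scanning takes $O(nm)$ time. Since there are at most $k\lambda$ halvings, the overhead in Lemma 3.4 is $O(T\log(z+1))$. □

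THEOREM 4.3. *In a network with $n$ vertices, $m\ge n$ arcs, and integer capacities bounded by $U\ge4$, a maximum flow can be found deterministically in $O(nm\log((n/m)(\log U)^{1/2}+2))$ time on a unit-cost random access machine.*

*Proof.* Choose

$$k=\lfloor m/\lambda\rfloor,\qquad z=\left\lceil\frac{n^2}{(k+1)m}\right\rceil.$$

These can be computed in $O(m)$ time, because $k=0$ if $m$ halvings do not reduce $U$ to $1$. We have $1\le z\le n$, $nk\lambda\le nm$, and $n^3/((k+1)z)\le nm$. By Lemma 4.2 the running time is $O(nm\log(z+1))$.

Let $y=(n/m)(\log U)^{1/2}$. Since $k+1>m/\lambda$ and $\lambda\le2\log U$,

$$z+1\le(n/m)^2\lambda+2\le2y^2+2\le(y+2)^3.$$

Thus $\log(z+1)\le3\log(y+2)$. □

## 5. Remarks.

Lemma 4.2 contains two other known bounds. If $z=1$, no tree is small and no link is ever made, so dynamic trees are unnecessary. Taking $k=\lfloor n/\lambda^{1/2}\rfloor$ then gives the $O(nm+n^2(\log U)^{1/2})$ bound of [2, Thm. 4.3]. Also, the parameters in our Theorem 4.3 satisfy $z\le n^2/m+1$. The same algorithm therefore meets the $O(nm\log(n^2/m+2))$ bound of [5], however large $U$ may be.

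Theorem 4.3 remains true with parallel arcs, each paired with its own reverse, even if $m>n^2$. We used their absence only to bound the initial excesses by $U$. In general the total excess is at most $mU$, so we start instead with $\Delta=2^jU$, where $j=\lceil\log m\rceil$. This adds at most $j$ halvings. Each contributes one sweep and $O(n)$ overhead, and the one performed when $\Delta=2^iU$ increases $\Phi$ by at most $2nm/2^i$. Hence $Sn/z$, $F$, and the overhead of halving each grow by $O(nm)$, and Lemma 4.2 is unaffected.

All of our bounds are for the unit-cost model. We have not treated the extension to a semilogarithmic model that is sketched in [2, § 6].
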